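# Justified Refutation via Dense Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain studied learners that must refute an input once one of its initial segments extends to no input that they identify. He proved that this requirement costs nothing on texts, that it is a restriction on informants, and that in both cases refutation can be made immediate. We give a simpler, self-contained proof. One short lemma removes refutation from the problem: the requirement is equivalent to identifying a dense set of inputs. The separation for informants then becomes a plain mind change diagonalization, and its witness can be taken to be finitely identifiable from texts. We also shorten Jain's proof that immediate refutation is a restriction when refutation is judged against the target class.

## 1 Introduction

In Gold's model [Gol67], a machine reads data about an r.e. language and must converge to a grammar for it. The data form either a text, which lists the members of the language, or an informant, which labels every number as a member or a nonmember. The resulting criteria are called **TxtEx** and **InfEx**. Formal definitions appear in Sections 2 and 3.

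Mukouchi and Arikawa [MA93] asked the machine also to refute every input that comes from outside the target class. Lange and Watson [LW94] demanded refutation only when a finite part of the input justifies it, either eventually (**JRef**) or immediately (**JIRef**). Jain [Jai98] carried these notions from indexed families to arbitrary classes of r.e. languages, and let the machine identify an input instead of refuting it (prefix **E**). He also introduced primed criteria, in which refutation is judged against the inputs that the machine identifies rather than against the target class. Later work on refutation includes [JKWZ03, MS03].

Our subject is Jain's theorem on the primed criteria.

**Main Theorem** [Jai98, Theorems 34 and 35]

(a) $\mathbf{TxtEx}=\mathbf{ETxtJRef}'=\mathbf{ETxtJIRef}'$.

(b) $\mathbf{EInfJRef}'=\mathbf{EInfJIRef}'$.

(c) $\mathbf{TxtEx}-\mathbf{EInfJRef}'\neq\emptyset$.

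The original proof, which is the only one we know of, treats the three parts separately. Part (a) invokes a theorem of Fulk [Ful90]. Part (b) uses a machine that remembers the data seen at the first refutation and postpones refuting until the positive data change. Part (c) is the longest. An auxiliary lemma shows that a machine either refutes some extension of a given segment or can be forced to diverge. The witness class is then assembled from two families of languages, according to an undecidable condition on each machine.

We first eliminate refutation. Call a machine *dense* if every finite segment extends to an input that it identifies. Replacing each refutation by a grammar for the positive data seen so far yields a dense machine (Lemma 4). This gives (b) at once and reduces (a) and (c) to statements about dense machines. For (c), the auxiliary lemma, the second family and the case distinction all disappear. We also obtain more, since the witness lies in **TxtFin**. The proof of the Main Theorem assumes no result of learning theory.

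Several ingredients are borrowed. Conjecturing the finite positive data after a refutation comes from Jain's proof of (b); our change is to keep doing so forever, and to use the resulting machine in (c). For (a) we keep Jain's case distinction and Fulk's device of adding the initial segments of $N$, and we prove the little that is needed. Forcing mind changes by finite extensions goes back to Gold [Gol67] (see also [BB75]), and it drives Jain's auxiliary lemma too. Dense learners of functions have been studied in work on enlarging learnable classes [CF99, JKS12].

Section 4 proves the Main Theorem. Section 5 treats the other result emphasized in [Jai98], which says that immediate refutation is a restriction for the unprimed criteria.

## 2 Preliminaries

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, $W_i$ is the r.e. set with grammar $i$, and $\mathbf K$ is the halting set. For finite $D$, we write $g(D)$ for a grammar for $D$ computed from $D$. **INIT** consists of the sets $\{x\mid x<n\}$ with $n\in N$.

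A *text* is an infinite sequence over $N\cup\{\#\}$. An *informant* is an infinite sequence over $(N\times\{0,1\})\cup\{\#\}$ that contains, for each $x$, exactly one of the pairs $(x,0)$ and $(x,1)$, possibly repeatedly. A sequence containing $(x,b)$ *labels* $x$ with $b$. Texts and informants are both called *presentations*, and a statement about presentations applies to each kind separately.

A *segment* is a finite initial part of a presentation. We write $\preceq$ for "is an initial part of" and $\diamond$ for concatenation. For a segment or presentation $X$, let $\mathrm{pos}(X)$ be the set of numbers that occur in $X$ (for texts) or that $X$ labels with $1$ (for informants). A presentation $X$ is *for* the set $\mathrm{pos}(X)$. Every segment $\sigma$ extends to a presentation for $\mathrm{pos}(\sigma)$: append $\#$ forever, or label all remaining numbers with $0$.

A *machine* $\mathbf M$ is a total computable map from segments to $N\cup\{?,\perp\}$. As in [Jai98], the refutation symbol $\perp$ is permanent: if $\mathbf M(\sigma)=\perp$ and $\sigma\preceq\tau$, then $\mathbf M(\tau)=\perp$. We say that $\mathbf M$ *refutes* $X$ if it outputs $\perp$ on some segment of $X$.

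**Definition 1** [Gol67]

(a) $\mathbf M$ *identifies* a presentation $X$ if its outputs on the segments of $X$ converge to a grammar for $\mathrm{pos}(X)$. It identifies a class $\mathcal L$ if it identifies every presentation for every member of $\mathcal L$.

(b) **TxtEx** (respectively, **InfEx**) consists of the classes that some machine identifies from texts (respectively, informants).

(c) **TxtFin** consists of the classes identified from texts by a machine that, on each text for a member, outputs only $?$ before its final grammar.

In this definition one may assume that $\mathbf M$ never outputs $\perp$, since $\perp$ can be replaced by $?$.

## 3 Learning with Refutation

Call a segment *viable for* $\mathbf M$ if it extends to a presentation that $\mathbf M$ identifies. The next definition gives the criteria in the Main Theorem.

**Definition 2** [Jai98, Section 5] Suppose that $\mathbf M$ identifies $\mathcal L$ from texts.

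(a) $\mathbf M$ $\mathbf{ETxtJRef}'$-*identifies* $\mathcal L$ if it refutes every text that has a segment not viable for $\mathbf M$.

(b) $\mathbf M$ $\mathbf{ETxtJIRef}'$-*identifies* $\mathcal L$ if it outputs $\perp$ on every segment not viable for $\mathbf M$.

Using informants in place of texts gives $\mathbf{EInfJRef}'$ and $\mathbf{EInfJIRef}'$. The name of a criterion also denotes the collection of classes identifiable under it.

Jain imposes these conditions only on presentations that $\mathbf M$ fails to identify. This is the same requirement, because $\mathbf M$ identifies no presentation that has a nonviable segment.

**Definition 3** $\mathbf M$ is *dense* if every segment is viable for $\mathbf M$.

## 4 Results

### 4.1 Containment Results

The following lemma shows that a learner for a primed criterion never needs to refute.

**Lemma 4** *For learning from texts, the following are equivalent:*

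*(i) $\mathcal L\in\mathbf{ETxtJRef}'$;*

*(ii) some dense machine identifies $\mathcal L$;*

*(iii) $\mathcal L\in\mathbf{ETxtJIRef}'$.*

*The same holds for informants, with $\mathbf{Inf}$ in place of $\mathbf{Txt}$.*

PROOF. A dense machine has nothing to refute, so (ii) implies (iii). By definition, (iii) implies (i). Let $\mathbf M$ witness (i), and put
$$\mathbf M'(\sigma)=\begin{cases}g(\mathrm{pos}(\sigma))&\text{if }\mathbf M(\sigma)=\perp,\\ \mathbf M(\sigma)&\text{otherwise.}\end{cases}$$
Then $\mathbf M'$ identifies every presentation that $\mathbf M$ identifies. To see that $\mathbf M'$ is dense, extend a given $\sigma$ to a presentation $X$ for the finite set $\mathrm{pos}(\sigma)$. If $\mathbf M$ refutes $X$, then $\mathbf M'$ identifies $X$. If not, then $\sigma$ is viable for $\mathbf M$ by Definition 2(a). Either way $\sigma$ is viable for $\mathbf M'$. ∎

Parts (a) and (b) of the Main Theorem come next.

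**Theorem 5** *(a)* $\mathbf{TxtEx}=\mathbf{ETxtJRef}'=\mathbf{ETxtJIRef}'$.

*(b)* $\mathbf{EInfJRef}'=\mathbf{EInfJIRef}'$.

PROOF. By Lemma 4, it only remains to find a dense machine for each $\mathcal L\in\mathbf{TxtEx}$. Let $\mathbf M$ identify $\mathcal L$ without using $\perp$. If $N\in\mathcal L$, then $\mathbf M$ is already dense. Otherwise put
$$\mathbf M'(\sigma)=\begin{cases}g(\mathrm{pos}(\sigma))&\text{if }\mathrm{pos}(\sigma)\in\mathbf{INIT},\\ \mathbf M(\sigma)&\text{otherwise.}\end{cases}$$
This machine identifies **INIT**, so it is dense. Each $L\in\mathcal L-\mathbf{INIT}$ differs from $N$, so there are $x<y$ with $x\notin L$ and $y\in L$. On a text for $L$, the machines $\mathbf M'$ and $\mathbf M$ agree once $y$ has appeared. Hence $\mathbf M'$ identifies $\mathcal L$. ∎

### 4.2 Separation Results

Since $\mathbf{TxtFin}\subseteq\mathbf{TxtEx}$, the next theorem implies part (c).

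**Theorem 6** $\mathbf{TxtFin}-\mathbf{EInfJRef}'\neq\emptyset$.

PROOF. Let $\mathbf M_0,\mathbf M_1,\ldots$ be an effective list of all partial computable maps from informant segments to $N\cup\{?,\perp\}$. For each $e$, build segments $\sigma_0\preceq\sigma_1\preceq\cdots$ as follows.

1. Let $\sigma_0$ label $0,1,\ldots,2e+1$ with the successive bits of the word $(10)^e\,01$.
2. Given $\sigma_s$, search by dovetailing for an extension $\sigma_{s+1}$ that labels $s$ and such that $\mathbf M_e(\sigma_{s+1})$ and $\mathbf M_e(\sigma_s)$ are defined and different.

Let $L_e$ be the union of the sets $\mathrm{pos}(\sigma_s)$ over all $\sigma_s$ that get defined. A grammar for $L_e$ is computable from $e$. Let $\mathcal L=\{L_e\mid e\in N\}$.

We first check that $\mathcal L\in\mathbf{TxtFin}$. By step 1, $L_e$ contains $D_e=\{2i\mid i<e\}\cup\{2e+1\}$. It contains no other $D_j$, because it omits $2j+1\in D_j$ when $j<e$, and it omits $2e\in D_j$ when $j>e$. So a learner can wait until all of some $D_j$ has appeared, and then output a grammar for $L_j$.

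Suppose that $\mathcal L\in\mathbf{EInfJRef}'$. By Lemma 4, some dense machine $\mathbf M_e$ identifies $\mathcal L$. For this $e$, the search in step 2 always succeeds. Indeed, take a number $x$ that $\sigma_s$ does not label. By density, $\sigma_s\diamond(x,0)$ and $\sigma_s\diamond(x,1)$ extend to informants that $\mathbf M_e$ identifies. These informants are for different languages, so on at least one of them the limit of $\mathbf M_e$ differs from $\mathbf M_e(\sigma_s)$. Every sufficiently long segment of that informant qualifies as $\sigma_{s+1}$.

Thus $\bigcup_s\sigma_s$ is an informant for $L_e$ on which $\mathbf M_e$ changes its output infinitely often, a contradiction. ∎

This completes the proof of the Main Theorem. The class above is in **InfEx**, since a learner can ignore negative data. Hence $\mathbf{EInfJRef}'$ is a proper subset of **InfEx**.

The proof of Theorem 5(a) asks whether $N\in\mathcal L$, and one might hope to simplify it to a single effective transformation of machines. The following side remark rules this out, even for the constant machine with output $e$, which identifies $\{W_e\}$. See [JKS12] for related nonuniformity in function learning.

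**Proposition 7** *No algorithm produces, from each $e$, a machine that $\mathbf{ETxtJRef}'$-identifies $\{W_e\}$.*

PROOF. Otherwise, since the transformation in Lemma 4 is effective, we could compute from $e$ a dense machine $\mathbf M$ that identifies $\{W_e\}$. Let $\sigma_0$ be empty. Given $\sigma_s$, search for an extension $\tau$ with $\mathbf M(\tau)\neq\mathbf M(\sigma_s)$, and put $\sigma_{s+1}=\tau\diamond s$. By Kleene's recursion theorem [Rog67], we may choose $e$ so that $W_e$ is the union of the sets $\mathrm{pos}(\sigma_s)$ built from $e$.

If every search succeeds, then $\mathbf M$ diverges on a text for $W_e$, which is impossible. So the search from some $\sigma_s$ fails. Then $W_e=\mathrm{pos}(\sigma_s)$ is finite, and $\mathbf M$ is constant on the extensions of $\sigma_s$. The constant is a grammar for $W_e$, because $\sigma_s$ extends to a text for $W_e$. For $x\notin W_e$, the segment $\sigma_s\diamond x$ is therefore not viable, contradicting density. ∎

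## 5 Refutation Relative to the Target Class

We turn to the unprimed criteria. Call a segment $\mathcal L$-*consistent* if it extends to a presentation for a member of $\mathcal L$.

**Definition 8** [MA93, LW94, Jai98] Each of the following criteria requires that $\mathbf M$ identify $\mathcal L$ from texts, and adds one condition.

(a) **TxtRef**: $\mathbf M$ refutes every text for a set outside $\mathcal L$.

(b) **TxtJRef**: $\mathbf M$ refutes every text $T$ that has an $\mathcal L$-inconsistent segment.

(c) **TxtJIRef**: for every text $T$, $\mathbf M$ outputs $\perp$ on every $\mathcal L$-inconsistent segment of $T$.

The criteria **ETxtJRef** and **ETxtJIRef** impose (b) and (c), respectively, only on texts $T$ that $\mathbf M$ does not identify. The informant criteria are defined in the same way.

The next theorem contains Theorem 28 and Corollary 30 of [Jai98]. The witness is Jain's, with $\emptyset$ added because a learner of a nonempty class cannot refute the text $\#\#\cdots$. Jain obtains an unidentified input from Gold's nonlearnability theorems. Since the definitions range over all presentations, a presentation for a non-r.e. set serves equally well.

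**Theorem 9** $(\mathbf{TxtRef}\cap\mathbf{InfRef})-(\mathbf{ETxtJIRef}\cup\mathbf{EInfJIRef})\neq\emptyset$. *Hence each of* **TxtJIRef**, **ETxtJIRef**, **InfJIRef** *and* **EInfJIRef** *is properly contained in its* **JRef** *counterpart.*

PROOF. Let $\mathcal L=\{\emptyset\}\cup\{\{i\}\mid i\notin\mathbf K\}$. The argument is the same for texts and informants. On input $\sigma$, output $\perp$ if $\mathrm{pos}(\sigma)$ has at least two elements, or has an element that is enumerated into $\mathbf K$ within $|\sigma|$ steps. Otherwise output $g(\mathrm{pos}(\sigma))$. This machine identifies $\mathcal L$ and refutes all other presentations.

Suppose that $\mathbf M$ **ETxtJIRef**-identifies or **EInfJIRef**-identifies $\mathcal L$. Let $\tau_i$ be the one-term segment with $\mathrm{pos}(\tau_i)=\{i\}$. If $i\notin\mathbf K$, then $\mathbf M(\tau_i)\neq\perp$, because $\{i\}\in\mathcal L$. If $i\in\mathbf K$, then $\tau_i$ is $\mathcal L$-inconsistent. It also extends to a presentation for the non-r.e. set $(N-\mathbf K)\cup\{i\}$, which $\mathbf M$ cannot identify, so $\mathbf M(\tau_i)=\perp$. Thus $\mathbf M$ decides $\mathbf K$, a contradiction.

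For the last assertion, the definitions show that $\mathcal L$ lies in all four **JRef** classes and in none of the four **JIRef** classes. ∎

## 6 Conclusions

When refutation is judged against the learner's own successes, it has exactly the power of identification by a dense machine. Jain's theorem then reduces to two facts. Every class learnable from texts has a dense learner. A dense learner on informants can be forced to change its mind beyond any segment, and this defeats all such learners on a single class in **TxtFin**. The two kinds of data behave differently because an informant segment always has two incompatible continuations, whereas every text segment is compatible with the one language $N$.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[CF99] J. Case and M. Fulk. Maximal machine learnable classes. *Journal of Computer and System Sciences*, 58:211–214, 1999.

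[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Jai98] S. Jain. Learning with refutation. In *Algorithmic Learning Theory (ALT '98)*, volume 1501 of *Lecture Notes in Artificial Intelligence*, pages 291–305. Springer, 1998. Statement numbers refer to the author's full manuscript.

[JKS12] S. Jain, T. Kötzing, and F. Stephan. Enlarging learnable classes. In *Algorithmic Learning Theory (ALT 2012)*. Springer, 2012.

[JKWZ03] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. On learning of functions refutably. *Theoretical Computer Science*, 298:111–143, 2003.

[LW94] S. Lange and P. Watson. Machine discovery in the presence of incomplete or ambiguous data. In *Algorithmic Learning Theory (AII '94, ALT '94)*, volume 872 of *Lecture Notes in Artificial Intelligence*, pages 438–452. Springer, 1994.

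[MA93] Y. Mukouchi and S. Arikawa. Inductive inference machines that can refute hypothesis spaces. In *Algorithmic Learning Theory (ALT '93)*, volume 744 of *Lecture Notes in Artificial Intelligence*, pages 123–136. Springer, 1993.

[MS03] W. Merkle and F. Stephan. Refuting learning revisited. *Theoretical Computer Science*, 298:145–177, 2003.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
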